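\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Short Proofs of Tetrad Identification in Strategic Network Formation Models with Unobserved Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Gao, Li, and Xu (2026) use four-agent subnetworks to identify a strategic network formation model with individual fixed effects. They obtain bounds in general and point identification under logistic shocks. We give simpler proofs of both results. The bounds follow from one observation: the differenced shock lies in an observable interval. Point identification follows from comparing the probabilities of two fixed networks that differ by a swap of partners. Fixing the networks makes the link thresholds constants, so the law of the shocks given endogenous variables is never needed. The comparison gives a stronger identity than the original one, and it avoids a step of the original proof that is not valid in general.
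\end{abstract}

\newpage

\section{Introduction}

Agents may link because of the links that others have formed, or because of traits that the econometrician cannot see. Separating these two explanations is difficult, since the equilibrium network is a complicated and often set-valued function of the primitives. \citet*{glx}, henceforth GLX, make progress by comparing two link patterns among four agents. They have two main results. The first bounds the structural parameters under any equilibrium selection (their Theorem~1, with a parametric variant in Theorem~2). The second gives point identification when shocks are logistic and the four agents are suitably isolated (their Theorem~4).

This paper gives a simpler, self-contained proof of each result, under the same or fewer assumptions.

For the bounds, GLX fix a constant $c$, intersect each of the two patterns with an event involving $c$, and derive a moment inequality from each intersection. We observe that their two bounding functions are the distribution functions of the endpoints of an observable interval, and that this interval contains the differenced shock. One inequality then gives both bounds for all $c$ at once. The original derivation is already short, so the saving here is modest.

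The larger saving concerns point identification. GLX proceed in four steps. They derive the law of the four tetrad shocks given the endogenous remainder of the network, describe the two patterns by random thresholds, compute an odds ratio, and integrate it conditional on the endogenous covariates. We instead fix a complete network and the network obtained from it by swapping partners within the tetrad. Given the agents' types, the probability of each is a product of five numbers. One factor is common to both, and the other four are logistic probabilities at constant thresholds. Comparing the products gives the odds of the two networks, and a finite sum gives the theorem. The first step of GLX is no longer needed, and neither is their iterated expectation, which can fail under their assumptions (Remark~\ref{rem:compare}).

Our results concern identification at a fixed network size. We do not revisit estimation from a single large network.

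\subsubsection*{Related Literature}

The model, the assumptions and the two theorems are due to GLX, as is the signed sum of link inequalities that we use in Section~\ref{sec:bounds}. We know of no other proof of these theorems. The ideas we use to shorten the proofs come from two strands of earlier work.

The first strand concerns bounds. The ``bounding-by-$c$'' technique is due to \citet{gaowang}. \citet{gaoli} state it realization by realization in a network model without fixed effects and relate it to \citet{chesher}, while \citet{gaoniu} apply it to dynamic networks. Bounding a latent variable by observable endpoints is standard for interval and censored data; see \citet{manskitamer} and especially \citet*{kpt}, who work with stochastic dominance in censored panels. \citet*{crz} give a general treatment of eliminating fixed effects from systems of inequalities. We use the interval device as it stands.

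The second strand concerns conditional likelihoods. The cancellation of fixed effects in tetrad odds is due to \citet{graham}, in the tradition of \citet{chamberlain}, and both GLX and we rely on it. That a uniquely predicted outcome of a discrete game has the probability of a region of shocks is familiar from \citet{tamer}. Whole networks with equal degrees are compared by \citet{pelican} in testing for strategic interaction, and whole network sequences by \citet*{dgs} in a dynamic model. Our contribution is to notice that this whole-network comparison is the short route to the theorem of GLX.

\medskip

Section~\ref{sec:model} sets out the model. Section~\ref{sec:bounds} proves the bounds, Section~\ref{sec:point} treats point identification, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proof} proves the point identification theorem. Appendix~\ref{app:examples} collects examples on the scope of the results, none of which is used in a proof.

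\section{Model and Assumptions}\label{sec:model}

\subsection{Model Setup}

There are $n$ agents. Agent $a$ has observed characteristics $Z_a$ and an unobserved fixed effect $A_a$. Each unordered pair $e=ab$ has a shock $\varepsilon_e$ and covariates $Z_e=w_n(Z_a,Z_b)$, where $w_n$ is known and symmetric. Write $A_e:=A_a+A_b$. The undirected network $Y$ satisfies, at every pair $e$,
\begin{equation}\label{eq:model}
Y_e=\ind\{V_e\ge 0\},\qquad
V_e:=Z_e'\beta_0+X_e'\gamma_0-A_e-\varepsilon_e,\qquad
X_e=\phi_e(Y,Z).
\end{equation}
The known functions $\phi_e$ may depend on the whole network. A network that solves \eqref{eq:model} is an \emph{equilibrium}, and $Y$ is an arbitrary measurable selection of one, given $(Z,A,\varepsilon)$. The parameter of interest is $\theta_0=(\beta_0,\gamma_0)$.

Fix four distinct agents $i,j,h,k$, and give the links in $E:=\{ij,hk,ik,jh\}$ the signs
\[
\omega_{ij}=\omega_{hk}=+1,\qquad \omega_{ik}=\omega_{jh}=-1 .
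\]
Each of the four agents lies on one positive and one negative link, so
\begin{equation}\label{eq:balance}
\sum_{e\in E}\omega_eA_e=0 .
\end{equation}
Let $\Delta Z$, $\Delta X$ and $\Delta\varepsilon$ be the corresponding signed sums of $Z_e$, $X_e$ and $\varepsilon_e$. Put $\Delta(\theta):=\Delta Z'\beta+\Delta X'\gamma$ and $\zeta:=(Z_e)_{e\in E}$. The two patterns to be compared are
\[
T^+:=\{Y_{ij}=Y_{hk}=1,\ Y_{ik}=Y_{jh}=0\},\qquad
T^-:=\{Y_{ij}=Y_{hk}=0,\ Y_{ik}=Y_{jh}=1\}.
\]

\subsection{Assumptions}

The tetrad bounds use only the first of the following assumptions. Point identification uses the second.

\begin{assumption}[Exogenous Characteristics]\label{ass:exog}
$Z$ and $\varepsilon$ are independent.
\end{assumption}

\begin{assumption}[Logistic Shocks]\label{ass:logit}
The $\varepsilon_e$ are i.i.d.\ standard logistic, and $\varepsilon$ is independent of $(Z,A)$.
\end{assumption}

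GLX make these assumptions in the corresponding theorems. They also assume random sampling of agents, and i.i.d.\ shocks in the case of the bounds. Our two theorems need neither addition. Their Assumptions 4, $4'$ and $4''$ say that certain conditional probabilities can be estimated from one network, and accordingly we treat those probabilities as known.

As usual, statements about conditional distributions hold for almost every conditioning value, and suprema and infima over such values are essential ones. They hold at every support point when the conditioning variable is discrete or the conditional probabilities are continuous in it.

\section{Identifying Restrictions}\label{sec:bounds}

\subsection{Tetrad-Based Restrictions}

The bounds of GLX involve the functions
\begin{align*}
p_L(\zeta,c;\theta)&:=\Prob\bigl(T^+,\ \Delta(\theta)\le c\mid\zeta\bigr),\\
p_U(\zeta,c;\theta)&:=1-\Prob\bigl(T^-,\ \Delta(\theta)>c\mid\zeta\bigr).
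\end{align*}
As functions of $c$, these are the conditional distribution functions, given $\zeta$, of
\[
\overline\Delta(\theta):=\begin{cases}\Delta(\theta)&\text{on }T^+,\\ +\infty&\text{otherwise,}\end{cases}
\qquad\text{and}\qquad
\underline\Delta(\theta):=\begin{cases}\Delta(\theta)&\text{on }T^-,\\ -\infty&\text{otherwise,}\end{cases}
\]
respectively. By \eqref{eq:balance}, $\sum_{e\in E}\omega_eV_e=\Delta(\theta_0)-\Delta\varepsilon$. Every term of the sum is nonnegative on $T^+$ and nonpositive on $T^-$. Hence
\begin{equation}\label{eq:interval}
\underline\Delta(\theta_0)\ \le\ \Delta\varepsilon\ \le\ \overline\Delta(\theta_0).
\end{equation}
A larger random variable has a smaller distribution function. Under Assumption~\ref{ass:exog}, the distribution function $F_\Delta$ of $\Delta\varepsilon$ is unchanged by conditioning on $\zeta$. This proves the following.

\begin{theorem}[Tetrad Restrictions; GLX, Theorems 1 and 2]\label{thm:bounds}
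Under Assumption~\ref{ass:exog},
\begin{equation}\label{eq:bounds}
\sup_\zeta p_L(\zeta,c;\theta_0)\ \le\ F_\Delta(c)\ \le\ \inf_\zeta p_U(\zeta,c;\theta_0)
\qquad\text{for all }c\in\R .
\end{equation}
In particular, $\theta_0$ lies in
\[
\Theta_I^{\mathrm{tetrad}}:=\Bigl\{\theta:\ \sup_\zeta p_L(\zeta,c;\theta)\le\inf_\zeta p_U(\zeta,c;\theta)\text{ for all }c\in\R\Bigr\}.
\]
If $F_\Delta=F_\Delta(\,\cdot\,;\theta_{\varepsilon,0})$ belongs to a parametric family, then $(\theta_0,\theta_{\varepsilon,0})$ lies in the set of pairs $(\theta,\theta_\varepsilon)$ for which \eqref{eq:bounds} holds with $\theta$ and $F_\Delta(\,\cdot\,;\theta_\varepsilon)$ in place of $\theta_0$ and $F_\Delta$.
\end{theorem}

GLX also write each set as $\{Q\le0\}$, where $Q$ is the supremum over $c$ of the amount by which the defining inequalities are violated. This is the same set by the definition of a supremum.

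\subsection{General Weighted Differencing}

For this subsection only, let $E$ be any set of pairs within a set $S$ of agents, with nonzero real weights $\omega_e$. Let $T^+$ be the event that the positive links are present and the negative links absent, and let $T^-$ be the reverse pattern. Put $\sigma_a:=\sum_{e\ni a}\omega_e$, and split $S$ into $S_0:=\{a:\sigma_a=0\}$ and $S_R:=S\setminus S_0$. Define $\Delta(\theta)$, $p_L$ and $p_U$ as before, conditioning on $Z_S$ instead of $\zeta$.

Now $\sum_e\omega_eV_e=\Delta(\theta_0)-U$, where
\[
U:=\sum_{a\in S_R}\sigma_aA_a+\sum_{e\in E}\omega_e\varepsilon_e ,
\]
so \eqref{eq:interval} holds with $U$ in place of $\Delta\varepsilon$. Under either condition below, $(U,Z_{S_R})$ is independent of $Z_{S_0}$. The law of $U$ given $Z_S$ then depends only on $Z_{S_R}$, and we obtain the next result.

\begin{proposition}[Weighted Restrictions]\label{prop:weighted}
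Suppose that either (a) $S_R$ is empty and Assumption~\ref{ass:exog} holds, or (b) the pairs $(Z_a,A_a)$ are independent across agents and $\varepsilon$ is independent of $(Z,A)$. Then, for almost every $z_{S_R}$ and all $c\in\R$,
\[
\sup_{z_{S_0}}p_L(z_S,c;\theta_0)\ \le\ \Prob(U\le c\mid Z_{S_R}=z_{S_R})\ \le\ \inf_{z_{S_0}}p_U(z_S,c;\theta_0).
\]
\end{proposition}

This covers the triad, star and cycle restrictions of GLX, and intersecting over configurations gives their Theorem~3. There is one difference in hypotheses. GLX allow $A$ and $\varepsilon$ to be dependent, but when $S_R$ is nonempty the inequalities can then fail (Example~\ref{ex:weighted}). \citet{gaoniu} impose the independence in (b) in their dynamic version of the result.

\section{Point Identification}\label{sec:point}

\subsection{Setup and Definitions}

We return to the tetrad. It is \emph{admissible} on the event $D:=\{Y_{ih}=Y_{jk}=0\}$. Let $W:=(\zeta,(X_e)_{e\in E})$ collect its covariates, so that $\Delta(\theta)$ is a function of $W$, and define
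\[
p_\pm(w):=\Prob(T^\pm\mid W=w,\ D).
\]
We call the event $D\cap(T^+\cup T^-)$ the \emph{comparison sample}.

Write $Y_{-E}$ and $\varepsilon_{-E}$ for the links and shocks outside $E$. Let $\mathcal R$ be the finite set of possible values of $Y_{-E}$ in which $ih$ and $jk$ are absent. For $r\in\mathcal R$, let $r^+$ and $r^-$ be the nonrandom networks that complete $r$ with the patterns $T^+$ and $T^-$.

\subsection{Tetrad Isolation}

The following are the three structural conditions of GLX, in our notation and under their names.

\begin{assumption}[Comparison-Pattern Invariance]\label{ass:cpi}
For $r\in\mathcal R$ and $e\in E$, we have $\phi_e(r^+,Z)=\phi_e(r^-,Z)=:x_e(r,Z)$.
\end{assumption}

\begin{assumption}[Tetrad Exogeneity]\label{ass:iso}
$Y_{-E}$ is a measurable function of $(Z,A,\varepsilon_{-E})$.
\end{assumption}

\begin{assumption}[Local Tetrad Uniqueness]\label{ass:uniq}
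If $Y_{-E}=r\in\mathcal R$ and $r^+$ satisfies \eqref{eq:model} at the four links of $E$, then no other completion of $r$ is an equilibrium. The same holds for $r^-$.
\end{assumption}

Assumption~\ref{ass:iso} is stated in the form that GLX use in their proof. Remark~\ref{rem:local} covers the case where it holds only on an event.

\subsection{Point Identification Result}

Let $d(r,Z):=\sum_{e\in E}\omega_e\{Z_e'\beta_0+x_e(r,Z)'\gamma_0\}$. This is the value that $\Delta(\theta_0)$ takes at both $r^+$ and $r^-$.

\begin{theorem}[Point Identification]\label{thm:point}
Let Assumptions~\ref{ass:logit}--\ref{ass:uniq} hold.
\begin{enumerate}
\item[(i)] For every $r\in\mathcal R$,
\begin{equation}\label{eq:swap}
\Prob(Y=r^+\mid Z)=\exp\{d(r,Z)\}\;\Prob(Y=r^-\mid Z).
\end{equation}
\item[(ii)] On $D$ we have $p_+(W)=\exp\{\Delta(\theta_0)\}\,p_-(W)$. On the comparison sample both probabilities are positive, and
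\begin{equation}\label{eq:logodds}
\log\frac{p_+(W)}{p_-(W)}=\Delta Z'\beta_0+\Delta X'\gamma_0 .
\end{equation}
\item[(iii)] If the support of $(\Delta Z,\Delta X)$ on the comparison sample spans $\R^{\dim\theta_0}$, then $\theta_0$ is point identified.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:proof} contains the proof. Parts (ii) and (iii) are Theorem~4 of GLX. Part (i) is stronger than (ii), since it holds separately for each configuration of the remaining links and conditions on the characteristics of all agents.

\begin{remark}[The Rank Condition]
GLX state the log-odds formula and the rank condition on the support over admissible tetrads. Their formula presupposes that $p_++p_->0$ there, since otherwise the ratio is $0/0$. In that case the laws of $W$ on $D$ and on the comparison sample are mutually absolutely continuous, so their rank condition is the one in (iii).
\end{remark}

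\begin{remark}[Comparison with the Original Proof]\label{rem:compare}
Step~4 of the proof in GLX starts from
\begin{equation}\label{eq:step4}
p_+(w)=\E\bigl[\Prob(T^+\mid Z,A,Y_{-E})\bigm| W=w,\ D\bigr].
\end{equation}
This is valid when $W$ is a function of $(Z,A,Y_{-E})$ throughout $D$. Assumption~\ref{ass:cpi} guarantees that only on the comparison sample, and \eqref{eq:step4} can be false (Example~\ref{ex:step4}). The issue does not arise in \eqref{eq:swap}, which involves no networks other than $r^+$ and $r^-$. The theorem itself is unaffected.
\end{remark}

\begin{remark}[Isolation on an Event]\label{rem:local}
Assumption~\ref{ass:iso} is restrictive. With common friends and $\gamma_0\ne0$, it cannot hold for all realizations (Example~\ref{ex:cf}), and GLX motivate it by a condition that only some tetrads meet. Suppose instead that $H$ is an event on which Assumption~\ref{ass:uniq} holds, and that
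\[
H\cap\{Y_{-E}=r\}\in\sigma(Z,A,\varepsilon_{-E})\qquad\text{for every }r\in\mathcal R .
\]
Intersecting $\{Y=r^\pm\}$, $\{Y_{-E}=r\}$ and $D$ with $H$ changes nothing in the proof. Thus (ii) and (iii) hold with $D\cap H$ in place of $D$, where (iii) requires the resulting probabilities to be observable. The conditioning on $H$ cannot in general be dropped (Example~\ref{ex:H}).
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Each main theorem of GLX reduces to one elementary statement. The bounds are the distributional form of the interval \eqref{eq:interval}, and the log-odds formula is a sum of the two-network identities \eqref{eq:swap}. The second reduction also shows the role of the isolation assumptions: they make the rest of the network contribute the same factor to both sides. Finding observable events on which this happens for statistics such as common friends is a natural next question.

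\begin{thebibliography}{99}

\bibitem[Chamberlain(1980)]{chamberlain}
\textsc{Chamberlain, G.} (1980): ``Analysis of Covariance with Qualitative Data,'' \emph{Review of Economic Studies}, 47, 225--238.

\bibitem[Chesher(2010)]{chesher}
\textsc{Chesher, A.} (2010): ``Instrumental Variable Models for Discrete Outcomes,'' \emph{Econometrica}, 78, 575--601.

\bibitem[Chesher et~al.(2024)Chesher, Rosen, and Zhang]{crz}
\textsc{Chesher, A., A.~M. Rosen, and Y.~Zhang} (2024): ``Robust Analysis of Short Panels,'' arXiv:2401.06611.

\bibitem[Dano et~al.(2026)Dano, Graham, and Sbai Sassi]{dgs}
\textsc{Dano, K., B.~S. Graham, and Y.~Sbai Sassi} (2026): ``Homophily and Transitivity in Dynamic Network Formation,'' arXiv:2609.14049.

\bibitem[Gao and Li(2026)]{gaoli}
\textsc{Gao, W.~Y. and M.~Li} (2026): ``Single-Network Finite-Sample Inference in Strategic Network Formation Models,'' arXiv:2607.27505.

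\bibitem[Gao et~al.(2026)Gao, Li, and Xu]{glx}
\textsc{Gao, W.~Y., M.~Li, and Z.~Xu} (2026): ``Tractable Identification of Strategic Network Formation Models with Unobserved Heterogeneity,'' arXiv:2603.08634.

\bibitem[Gao and Niu(2026)]{gaoniu}
\textsc{Gao, W.~Y. and Y.~Niu} (2026): ``Identification in Dynamic Dyadic Network Formation Models with Fixed Effects,'' arXiv:2604.07488.

\bibitem[Gao and Wang(2026)]{gaowang}
\textsc{Gao, W.~Y. and R.~Wang} (2026): ``Identification in Nonlinear Dynamic Panel Models under Partial Stationarity,'' \emph{Journal of Econometrics}, 253, 106185.

\bibitem[Graham(2017)]{graham}
\textsc{Graham, B.~S.} (2017): ``An Econometric Model of Network Formation with Degree Heterogeneity,'' \emph{Econometrica}, 85, 1033--1063.

\bibitem[Khan et~al.(2016)Khan, Ponomareva, and Tamer]{kpt}
\textsc{Khan, S., M.~Ponomareva, and E.~Tamer} (2016): ``Identification of Panel Data Models with Endogenous Censoring,'' \emph{Journal of Econometrics}, 194, 57--75.

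\bibitem[Manski and Tamer(2002)]{manskitamer}
\textsc{Manski, C.~F. and E.~Tamer} (2002): ``Inference on Regressions with Interval Data on a Regressor or Outcome,'' \emph{Econometrica}, 70, 519--546.

\bibitem[Pelican and Graham(2020)]{pelican}
\textsc{Pelican, A. and B.~S. Graham} (2020): ``An Optimal Test for Strategic Interaction in Social and Economic Network Formation between Heterogeneous Agents,'' NBER Working Paper 27793, arXiv:2009.00212.

\bibitem[Tamer(2003)]{tamer}
\textsc{Tamer, E.} (2003): ``Incomplete Simultaneous Discrete Response Model with Multiple Equilibria,'' \emph{Review of Economic Studies}, 70, 147--165.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:point}}\label{app:proof}

\begin{proof}
(i) Fix $r\in\mathcal R$ and hold $(Z,A)$ fixed. By Assumption~\ref{ass:cpi}, the networks $r^+$ and $r^-$ share the four constant thresholds $t_e:=Z_e'\beta_0+x_e(r,Z)'\gamma_0-A_e$, $e\in E$. We have
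\[
\{Y=r^+\}=\{Y_{-E}=r\}\cap\{\varepsilon_{ij}\le t_{ij}\}\cap\{\varepsilon_{hk}\le t_{hk}\}\cap\{\varepsilon_{ik}>t_{ik}\}\cap\{\varepsilon_{jh}>t_{jh}\},
\]
where $\subseteq$ is \eqref{eq:model} and $\supseteq$ is Assumption~\ref{ass:uniq}. The same holds for $r^-$ with the last four events replaced by their complements. By Assumptions~\ref{ass:logit} and~\ref{ass:iso}, the five events depend on disjoint sets of independent shocks, so their probabilities multiply. A logistic shock satisfies $\Prob(\varepsilon_e\le t)=\exp(t)\,\Prob(\varepsilon_e>t)$, and therefore
\[
\Prob(Y=r^+\mid Z,A)=\exp\Bigl\{\sum_{e\in E}\omega_et_e\Bigr\}\,\Prob(Y=r^-\mid Z,A).
\]
By \eqref{eq:balance} the exponent is $d(r,Z)$. Averaging over $A$ given $Z$ yields \eqref{eq:swap}.

(ii) For a Borel set $B$, multiply \eqref{eq:swap} by $\ind\{(\zeta,(x_e(r,Z))_{e\in E})\in B\}$, take expectations, and sum over $r$. The events $\{Y=r^\pm\}$ partition $D\cap T^\pm$. On them the indicator is $\ind\{W\in B\}$ and $d(r,Z)=\Delta(\theta_0)$. Hence
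\[
\E\bigl[\ind_{D\cap T^+}\ind\{W\in B\}\bigr]=\E\bigl[\exp\{\Delta(\theta_0)\}\,\ind_{D\cap T^-}\ind\{W\in B\}\bigr].
\]
Since $B$ is arbitrary and $\Delta(\theta_0)$ is a function of $W$, this says that $p_+=\exp\{\Delta(\theta_0)\}\,p_-$ on $D$. On the comparison sample $p_++p_->0$ almost surely, so both are positive and \eqref{eq:logodds} follows.

(iii) If $\theta$ also satisfies \eqref{eq:logodds}, then $\theta-\theta_0$ is orthogonal to a spanning set, so $\theta=\theta_0$.
\end{proof}

\section{Examples}\label{app:examples}

\begin{example}[Dependence between $A$ and $\varepsilon$ in Weighted Restrictions]\label{ex:weighted}
Take three agents $i,j,k$. Let the $Z_a$ be uniform on $\{1,2,3,4\}$ and the $\varepsilon_e$ uniform on $\{-1,1\}$, all independent. Put $s=-1$ if $Z_i=1$ and $s=1$ otherwise, and set
\[
(A_i,A_j,A_k)=(\varepsilon_{jk},\ s\varepsilon_{ij},\ s\varepsilon_{ik}).
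\]
Given $Z$, the $A_a$ are independent fair signs, so Assumptions 1--3 of GLX hold. Let $\beta_0=1$, $\gamma_0=0$, and
\[
w_n(1,3)=-2,\quad w_n(1,4)=1,\quad w_n(2,3)=-1,\quad w_n(2,4)=5/2 .
\]
Use the weights $\omega_{ij}=1$ and $\omega_{ik}=-1$, so that $S_0=\{i\}$. Take $(z_j,z_k)=(3,4)$ and $c=-7/2$. At $z_i=1$, the pattern $T^-$ is certain and $\Delta(\theta_0)=-3>c$, so $p_U=0$. At $z_i=2$, we have $\Delta(\theta_0)=c$, and $T^+$ occurs when $(\varepsilon_{ij},\varepsilon_{ik},\varepsilon_{jk})=(-1,1,1)$, so $p_L\ge1/8$. Thus $\sup_{z_i}p_L>\inf_{z_i}p_U$ at the true parameter.
\end{example}

\begin{example}[Failure of \eqref{eq:step4}]\label{ex:step4}
Let $\theta_0=0$, $A=0$ and $Z$ be constant, with logistic shocks, so that links are independent fair coins. For $e\in E$, let $X_e$ be the product of the other three links in $E$. Assumptions~\ref{ass:logit}--\ref{ass:uniq} hold. All four covariates vanish exactly when at most two links of $E$ are present, which covers 11 of the 16 patterns. At that value of $W$, the left side of \eqref{eq:step4} is $1/11$ and the right side is $1/16$.
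\end{example}

\begin{example}[Common Friends]\label{ex:cf}
Let $X_{ab}=\sum_{m\ne a,b}Y_{am}Y_{bm}$ and $\gamma_0\neq0$, with logistic shocks. Fix $(Z,A)$ and a fifth agent $l$. Since the covariates are bounded, a sufficiently extreme shock forces any link to be present or absent. Force $jl$ to be present, and force every other link outside $E\cup\{il\}$ to be absent. Then $X_{il}=Y_{ij}$. When $\varepsilon_{il}$ lies strictly between the two resulting thresholds, $Y_{il}$ changes as $\varepsilon_{ij}$ moves from one extreme to the other. These values of $\varepsilon_{-E}$ have positive probability, so Assumption~\ref{ass:iso} fails.
\end{example}

\begin{example}[Conditioning on $H$]\label{ex:H}
Let $n=4$, $\beta_0=0$, $\gamma_0=1$, $A=0$ and $Z$ be constant, with logistic shocks. Let $X_{ih}=Y_{ij}$, with all other $X_e$ equal to zero. The equilibrium is unique, Assumption~\ref{ass:cpi} holds, and $H=\{\varepsilon_{ih}>1\}$ meets the conditions of Remark~\ref{rem:local}. Here $W$ is constant and $\Delta(\theta_0)=0$. Without conditioning on $H$, however,
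\[
\frac{p_+}{p_-}=\frac{\Prob(\varepsilon_{ih}>1)}{\Prob(\varepsilon_{ih}>0)}=\frac{2}{1+\exp(1)}\ne1 .
\]
\end{example}

\end{document}
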